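# Linear Diffusion Models Beyond Gaussian Data: A Universal Generalization Curve and the Cost of Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear diffusion model trained on $N$ points in dimension $d$ generates a Gaussian, and the Kullback–Leibler divergence from its infinite-data limit measures how well it generalizes. Merger and Goldt predicted this divergence for Gaussian data with the replica method. We remove both the Gaussian hypothesis and the replica method. Up to a relative error $O(\ln d/d)$, their formula is a lower bound for every data distribution with finite covariance, and it is exact for every log-concave one. The error is uniform in the sample size, the covariance spectrum and the regularization, and its order cannot be improved. We then determine the role of the spectrum at finite $N$ and $d$. A more hierarchical spectrum lowers the log-determinant term at fixed regularization, but it strictly raises the divergence once the regularization is tuned. For Gaussian data with unknown eigenvectors, this cost is shared by all generative models: when $N\le d$, none improves on the tuned linear model by more than $1+o(1)$ nats per dimension. When $N\gg d\gg1$, the rate $d/(4N)$ per dimension is optimal exactly when no fixed fraction of the eigenvalues lies within relative distance $\sqrt{d/N}$.

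## 1 Introduction

Diffusion models [2] learn to sample from a distribution $\rho$ by denoising a finite training set. With an affine denoiser, the generated distribution is an explicit function of the empirical mean and covariance. This makes it possible to ask precisely how generalization depends on the amount and the structure of the data.

Merger and Goldt [1] studied this question for Gaussian data, with emphasis on the power-law spectra of images,
$$\lambda_\nu\propto\nu^{-k},\qquad \operatorname{Tr}\Sigma=d. \tag{1}$$
Their main result is a replica formula for the average Kullback–Leibler divergence (DKL). They conclude that a larger exponent $k$ mitigates overfitting when $N<d$, and that the DKL per dimension approaches $d/(4N)$ for every spectrum when $N\gg d$. They also observe that the best regularization decreases with $N$ and $k$. Related linear models have since been used to study consistency between training runs [3,4] and information scaling laws [5].

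Random matrix theory supports such formulas. Log-determinants at fixed regularization are understood for independent entries [6]. The limiting spectrum is known for log-concave data [7] and, more generally, when quadratic forms concentrate [8]. Quantitative theories control the resolvent [9–12], recently down to optimal local scales for dependent coordinates [13]. Their hypotheses or error terms involve the regularization or the regularity of the spectrum. The regime of interest in [1] combines tiny regularization, a diverging condition number and $N$ passing through $d$. We know of no published bound that is uniform over this regime for non-Gaussian data.

We work with the determinant instead of the resolvent. Its expectation depends only on second moments. This fact goes back to van der Vaart [14], underlies the mixed characteristic polynomials of [15], and has been used to approximate random matrix functionals in [16,17]. We show that revealing one training point multiplies the conditional expectation of the determinant by an average of thin-shell variables, whatever the spectrum and the regularization. Replacing samples one at a time is also the strategy of [9]. Our contributions are the following.

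- The replica formula is a floor for all data. It is accurate to $O(\ln d)$ nats in total for all log-concave data, uniformly in every parameter (Theorem 1).
- The optimal regularization decreases with $N$ and $k$, while the optimally regularized DKL *increases* with $k$ (Theorem 2).
- We bound the DKL of arbitrary generative models spectrum by spectrum, and characterize when $d/(4N)$ can be beaten (Theorem 3).

The proofs are in the appendices. Throughout, $C$ denotes an absolute constant whose value may change, and $g(u)=u-1-\ln u$.

## 2 Linear diffusion models and the replica prediction

Let $\rho$ have mean $\mu$ and covariance $\Sigma\succ0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Write $\Theta=\Sigma^{-1}$ and $\theta_\nu=1/\lambda_\nu$. We draw $N\ge2$ independent samples $x_i$, with empirical mean $\mu_0$ and covariance $\Sigma_0=\frac1N\sum_i(x_i-\mu_0)(x_i-\mu_0)^{\mathsf T}$, and put $n=N-1$.

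At noise level $t$, the denoiser predicts $\epsilon$ from $\sqrt{\bar\alpha_t}\,x+\sqrt{1-\bar\alpha_t}\,\epsilon$. If it is affine and has weight decay $\bar\alpha_tc$ with $c>0$, the ideal sampler generates $\rho_N=\mathcal N(\mu_0,\Sigma_0+c\,\mathrm{Id})$ [1]. We study
$$\mathcal D=\mathbb E\,\mathrm{DKL}\big(\rho_N\,\|\,\mathcal N(\mu,\Sigma)\big).$$
For Gaussian data this is the quantity considered in [1]. In general it is the divergence from the unregularized linear model trained on infinitely many samples.

Let $z_i=\Sigma^{-1/2}(x_i-\mu)$ and $W=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. The sum $\operatorname{Tr}W+(\mu_0-\mu)^{\mathsf T}\Theta(\mu_0-\mu)$ equals $\frac1N\sum_i|z_i|^2$ and has mean $d$. Therefore
$$2\mathcal D=c\operatorname{Tr}\Theta-\mathbb E\ln\det(W+c\Theta). \tag{2}$$

We write the replica prediction in variational form:
$$2\mathcal D_{\rm rep}=c\operatorname{Tr}\Theta-\Psi,\qquad \Psi=\min_{u>0}\Big\{\sum_\nu\ln\Big(c\theta_\nu+\frac nNu\Big)+n\,g(u)\Big\}. \tag{3}$$
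To compare with [1], replace $n$ by $N$ and substitute $u=(1+\frac{dq}{Nc})^{-1}$. The stationarity condition becomes their equation for $q$. The value becomes their formula, apart from the terms with prefactor $1/N$ that they attribute to the empirical mean. In (2) and (3) we account for the mean exactly. This is needed for uniformity as $c\to0$, because $\Sigma_0$ has rank at most $N-1$.

## 3 Data distribution, hierarchy and overfitting

**The replica formula does not need Gaussian data.** The vector $y=(z,1)\in\mathbb R^{d+1}$ satisfies $\mathbb E\,yy^{\mathsf T}=\mathrm{Id}$. For an orthogonal projector $P$ of rank $r\ge1$, the variable $U_P=|Py|^2/r$ has mean one. For a constant $K\ge1$, consider the following conditions, each required for all $P$:
$$\text{(V)}\quad \operatorname{Var}U_P\le K/r,\qquad\qquad \text{(L)}\quad -\mathbb E\ln U_P\le K/r .$$
They say that marginals lie in thin shells. Both are invariant under invertible affine maps of the data, so they place no restriction on $\Sigma$.

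**Theorem 1.** *The following hold for all $d\ge1$, $N\ge2$, $c>0$ and $\Sigma\succ0$.*

*(a) For every $\rho$,*
$$\mathcal D\ge\mathcal D_{\rm rep}-\tfrac12\ln(ed)\qquad\text{and}\qquad \frac{\mathcal D}{\mathcal D_{\rm rep}}\ge1-\frac{6\ln(ed)}d .$$

*(b) Under (V) and (L),*
$$\mathcal D\le\mathcal D_{\rm rep}+\tfrac K2\ln(18d)\qquad\text{and}\qquad \frac{\mathcal D}{\mathcal D_{\rm rep}}\le1+\frac{CK^2\ln(ed)}d .$$

*(c) Every log-concave $\rho$ satisfies (V) and (L) with an absolute constant $K$. Hence $|\mathcal D/\mathcal D_{\rm rep}-1|\le C\ln(ed)/d$.*

*(d) Under (V) alone, $\mathcal D\le\mathcal D_{\rm rep}+CK\ln(ed)\ln\big(2+\frac{\operatorname{Tr}\Sigma}{Nc}\big)$.*

Part (c) uses the thin-shell theorem of Klartag and Lehec [19]. Part (d) allows discrete data, such as linear images of independent binary variables.

Appendix A shows that $\mathcal D_{\rm rep}\ge d^2/(4(N+d))$. Thus no data distribution, spectrum or regularization lets the linear model beat $d/(4N)$ per dimension when $N\gg d\gg1$. Under (V) and (L) with fixed $K$ the rate is attained, since for $N>d$
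$$\lim_{c\to0}\mathcal D_{\rm rep}=\frac12\Big[d+(n-d)\ln\Big(1-\frac dn\Big)+d\ln\frac Nn\Big]=\frac{d^2}{4N}\Big(1+O\Big(\frac dN+\frac1d\Big)\Big). \tag{4}$$

**Neither the logarithm nor the thin shells can be dropped.** For Gaussian data with $N=d+1$ and $c\to0$,
$$\mathcal D_{\rm rep}\to\tfrac d2+O(1),\qquad \mathcal D-\mathcal D_{\rm rep}\to\tfrac14\ln d+O(1). \tag{5}$$
So the order $\ln d/d$ is optimal.

Now let $z$ be any centered isotropic vector and $P$ a projector of rank $r\ge1$ on $\mathbb R^d$. Take $x=\Sigma^{1/2}z$ with $\Sigma=LP+L^{-1}(\mathrm{Id}-P)$, $c=1$ and $N=r+1$. Then
$$\liminf_{L\to\infty}(\mathcal D-\mathcal D_{\rm rep})\ge\frac{r+1}2\,\mathbb E\ln\frac{r+1}{1+|Pz|^2}-\frac12\ln(ed). \tag{6}$$
Any marginal with a thick shell therefore forces an error. For a fixed mixture of two centered spherical Gaussians with different variances, $P=\mathrm{Id}$ gives an error of order $d$, as large as the formula itself. Compare the asymptotic necessary conditions in [8]. Both (5) and (6) are proved in Appendix B.

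**Tuning the regularization reverses the effect of hierarchy.** Call $\Sigma'$ *more hierarchical* than $\Sigma$ if their traces agree and $\lambda'_\nu/\lambda_\nu$ is nonincreasing in $\nu$ and not constant. For $d\ge2$, increasing $k$ in (1) is an example.

**Theorem 2.** *For every $\rho$, the function $c\mapsto\mathcal D$ has a unique minimizer $c^*>0$, which strictly decreases with $N$.*

*Suppose further that $x=\mu+\Sigma^{1/2}z$, where $z$ has a fixed rotation-invariant isotropic law, for instance the standard Gaussian. For every $N$ and $d$, making $\Sigma$ more hierarchical*

*(a) does not increase $\mathcal D-\frac c2\operatorname{Tr}\Theta$ at any fixed $c$;*

*(b) strictly decreases $c^*$;*

*(c) strictly increases $\min_c\mathcal D$.*

Part (a) is an exact form of the benefit found in [1]. It describes the whole DKL when $c$ is so small that $c\operatorname{Tr}\Theta$ is negligible. Part (c) shows that tuning reverses this benefit, so that the flat spectrum is the easiest.

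The proof in Appendix C also shows that $\inf_c\mathcal D_{\rm rep}$ is nondecreasing in the hierarchy. By Theorem 1, the ordering in (c) then holds for all log-concave data up to a factor $1+O(\ln d/d)$.

## 4 Comparison between linear and arbitrary generative models

One might hope that a nonlinear denoiser, or a better regularizer, avoids the cost of hierarchy. To test this we take Gaussian data and allow any learning rule, possibly randomized, that outputs any distribution $\hat\rho$. The rule is told the eigenvalues, but not the eigenvectors or the mean. The best achievable divergence is
$$\mathcal R=\inf_{\hat\rho}\ \sup_{\mu\in\mathbb R^d,\ O\in O(d)}\mathbb E\,\mathrm{DKL}\big(\hat\rho\,\|\,\mathcal N(\mu,O\Sigma O^{\mathsf T})\big)\le\min_c\mathcal D .$$

For covariance estimation under this loss, James and Stein [20] found the worst case over all spectra. Ledoit and Wolf [21] found the optimal shrinkage at fixed $N/d$ for well-conditioned spectra. The bounds below apply to each spectrum at finite size.

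**Theorem 3.** *(a) For $2\le N\le d$, let $H=\frac12\sum_{\nu\ge N}\ln(\lambda_\nu\operatorname{Tr}\Theta/d)$. Then*
$$H\le\mathcal R\le\min_c\mathcal D\le H+d+C\ln(ed).$$

*(b) For $N\ge2d$, let $\omega$ be the largest fraction of the numbers $\ln\lambda_\nu$ that lie in a closed interval of length $\sqrt{d/N}$. Then*
$$1-C\sqrt\omega-C\sqrt{\frac dN}\ \le\ \frac{\mathcal R}{d^2/(4N)}\ \le\ 1-\frac{\omega^4}C+C\Big(\frac dN+\frac1d\Big).$$

**Steep spectra are costly for every model when $N<d$.** For the power law (1), as $d\to\infty$ with $N/d\to\alpha\in(0,1)$, Riemann sums give
$$\frac Hd\to\frac k2(1-\alpha+\alpha\ln\alpha)-\frac{1-\alpha}2\ln(1+k).$$
The optimal DKL per dimension therefore grows linearly for large $k$, and the tuned linear model has the optimal slope. For $k=0$, in contrast, the output $\mathcal N(\mu_0,\mathrm{Id})$ gives $\mathcal R/d\le1/(2N)$.

**Only clustered spectra allow a model to beat $d/(4N)$.** Let $d\to\infty$ and $N/d\to\infty$. By part (b), $\mathcal R\sim d^2/(4N)$ if and only if $\omega\to0$. The power law has $\omega\le k^{-1}\sqrt{d/N}+1/d$. For every fixed $k>0$, the scaling law of [1] is thus an information-theoretic limit, including its constant.

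## 5 Discussion

The curve predicted in [1] describes the best case over all data with a given covariance. Thin-shell marginals suffice to attain it, however ill-conditioned the covariance and however weak the regularization. The effect of hierarchy depends on what is held fixed. The log-determinant term is concave in the covariance, which produces the benefit at fixed small $c$. The full divergence is convex in the precision, which produces the cost after tuning.

These results have limits. For non-Gaussian data, $\mathcal D$ measures estimation error within the linear model and omits the error of approximating $\rho$ by a Gaussian. Theorem 3 treats the eigenvectors as unknown, so it does not constrain an architecture that encodes them, as a convolutional network may for images. Finally, our statements concern the DKL at convergence. They do not cover the test loss or the training trajectory.

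## Appendix A. Proof of Theorem 1

Put $p=d+1$, $\mathcal Z=\mathbb E\det(W+c\Theta)$, and
$$\Delta=\ln\mathcal Z-\mathbb E\ln\det(W+c\Theta)\ge0 .$$
We compute $\mathcal Z$, compare $\ln\mathcal Z$ with $\Psi$, and then bound $\Delta$.

### A.1 Revealing one sample at a time

For $A\succeq0$ with eigenvalues $a_l$, define
$$Z_j(A)=(1+\partial_t)^j\det(A+t\,\mathrm{Id})\big|_{t=0}=\sum_I(j)_{|I|}\prod_{l\notin I}a_l .$$
Here $I$ runs over subsets of the indices, and $(j)_s=j(j-1)\cdots(j-s+1)$.

Recall that $\det(A+yy^{\mathsf T})=\det A+y^{\mathsf T}\operatorname{adj}(A)y$ and $\operatorname{Tr}\operatorname{adj}(A+t\,\mathrm{Id})=\partial_t\det(A+t\,\mathrm{Id})$. For $j\ge1$ these give
$$Z_{j-1}(A+yy^{\mathsf T})=Z_{j-1}(A)+y^{\mathsf T}Gy,\qquad Z_{j-1}(A)+\operatorname{Tr}G=Z_j(A),$$
where $G=(1+\partial_t)^{j-1}\operatorname{adj}(A+t\,\mathrm{Id})|_{t=0}$. In an eigenbasis of $A$, the matrix $G$ is diagonal, with
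$$G_{mm}=\sum_{I\not\ni m}(j-1)_{|I|}\prod_{l\notin I\cup\{m\}}a_l=\frac1j\sum_{I\ni m}(j)_{|I|}\prod_{l\notin I}a_l .$$
The first expression gives $a_mG_{mm}\le Z_{j-1}(A)$, and the second gives $G_{mm}\le Z_j(A)/j$. If $Z_j(A)>0$, the matrix $Q=G/Z_j(A)$ therefore satisfies
$$\frac{Z_{j-1}(A+yy^{\mathsf T})}{Z_j(A)}=1+y^{\mathsf T}Qy-\operatorname{Tr}Q,\qquad 0\preceq Q\preceq\frac{\mathrm{Id}}j,\qquad \operatorname{Tr}Q\le1. \tag{A.1}$$
If $A\succ0$, we also have
$$Q\preceq A^{-1},\qquad 1-\operatorname{Tr}Q\ge(1+\operatorname{Tr}A^{-1})^{-1}. \tag{A.2}$$

Let $B=Nc\Theta$, $A_0=\operatorname{diag}(B,0)$ and $A_i=A_{i-1}+y_iy_i^{\mathsf T}$. The Schur complement of the last entry gives $\det A_N=N^{d+1}\det(W+c\Theta)$. Moreover $A_i\succ0$ for $i\ge1$, and $Z_N(A_0)=NZ_n(B)>0$.

At step $i$, apply (A.1) with $A=A_{i-1}$ and $j=N-i+1$. Call the matrix $Q_i$ and the ratio $R_i$. Since $\mathbb E\,y_iy_i^{\mathsf T}=\mathrm{Id}$, the ratio has conditional mean one. So $Z_{N-i}(A_i)$ is a positive martingale, and
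$$\mathcal Z=N^{-d}Z_n(B),\qquad \Delta=\sum_{i=1}^N\mathbb E\,\phi(Q_i),\qquad \phi(Q):=\mathbb E_y\,g(1+y^{\mathsf T}Qy-\operatorname{Tr}Q). \tag{A.3}$$

### A.2 The expected determinant and part (a)

Write $Z_j=Z_j(B)$ and $F(t)=e^t\det(B+t\,\mathrm{Id})=\sum_jZ_jt^j/j!$. Substituting $t=nu$ in (3) gives
$$N^de^\Psi=(n/e)^n\min_{t>0}t^{-n}F(t).$$

We first show $e^\Psi\le\mathcal Z$, a coefficient bound of the type due to Gurvits [18]. Apply Newton's inequalities to the real-rooted polynomials $(1+t/L)^L\det(B+t\,\mathrm{Id})$ and let the integer $L$ tend to infinity. This shows that $(Z_j)$ is log-concave. With $\tau=Z_{n+1}/Z_n$, it follows that $Z_j\le Z_n\tau^{j-n}$ for all $j$, and so $F(t)\le Z_n\tau^{-n}e^{\tau t}$. Taking $t=n/\tau$ proves the claim.

For the reverse inequality, let $\pi_j=(j/e)^j/j!$ and $\pi_0=1$. For $s\le n$, minimizing over $t$ gives
$$(n/e)^n\,t^{s-n}e^t\ge(n)_s\,\pi_n/\pi_{n-s}.$$
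Also $\ln(\pi_{j-1}/\pi_j)=1-(j-1)\ln\frac j{j-1}\le1/j$, where the product is read as zero for $j=1$. Expand $\det(B+t\,\mathrm{Id})$ in powers $t^s$ and keep those with $s\le\min(n,d)$. This yields
$$e^\Psi\ge e^{-h}\mathcal Z,\qquad h=\sum_{j=\max(1,N-d)}^{n}\frac1j .$$
Combining the two bounds with (2) and (3),
$$\Delta-h\le2(\mathcal D-\mathcal D_{\rm rep})\le\Delta. \tag{A.4}$$

Next, insert $u=N/(N+d)$ in (3) and use $\ln b\le b-1$ in the sum. Since $x-\ln(1+x)\ge x^2/(2+2x)$ for $x\ge0$, we get
$$2\mathcal D_{\rm rep}\ge d-n\ln\Big(1+\frac dN\Big)\ge\frac{d^2}{2(N+d)}. \tag{A.5}$$

We always have $h\le\ln(ed)$, and $h\le d/(N-d)$ when $N>d$. Use the first bound for $N\le2d$ and the second otherwise. This gives $h/(2\mathcal D_{\rm rep})\le6\ln(ed)/d$. Since $\Delta\ge0$, part (a) follows.

### A.3 Reduction to projectors and part (b)

The function $\phi$ is convex, with $\phi(0)=0$. For a projector $P$ of rank $r$ and $0\le s\le1$, we have $\phi(sP/r)=\mathbb E\,g(1-s+sU_P)$. By convexity of $g$ and (L), this is at most $sK/r$. If $s\le\frac12$, it is at most $s^2K/r$, by (V) and the inequality $g(u)\le(u-1)^2$ for $u\ge\frac12$.

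For an integer $j$, the polytope $\{q\in[0,1]^p:\sum_lq_l\le j\}$ has vertices in $\{0,1\}^p$. Hence any $Q$ as in (A.1) is a convex combination of matrices $P/j$ with $\operatorname{rank}P\le j$. Likewise, any $Q$ with $0\preceq Q\preceq\mathrm{Id}/b$ is a convex combination of matrices $P/b$. Therefore
$$\phi(Q)\le\frac Kj\ \text{ under (A.1)},\qquad\quad \phi(Q)\le\frac{Kp}{b^2}\ \text{ if }0\preceq Q\preceq\frac{\mathrm{Id}}b\text{ and }b\ge2p. \tag{A.6}$$
For every training set, it follows that
$$\sum_i\phi(Q_i)\le\sum_{j\le2p}\frac Kj+\sum_{j>2p}\frac{Kp}{j^2}\le K\Big(\ln(2p)+\frac32\Big)\le K\ln(18d). \tag{A.7}$$
With (A.4), this proves the additive bound.

By (A.5), the relative bound follows once we show
$$\Delta\le CK^2\ln(ed)\,\frac d{N+d}. \tag{A.8}$$
We use a theorem of Oliveira [23]. Suppose that $\mathbb E\,yy^{\mathsf T}=\mathrm{Id}$ and $\mathbb E(v^{\mathsf T}y)^4\le\kappa$ for all unit vectors $v$. If $m\ge C\kappa(p+\ln(2/\delta))$, then $\sum_{i\le m}y_iy_i^{\mathsf T}\succeq\frac m2\mathrm{Id}$ with probability at least $1-\delta$. Condition (V) with $r=1$ gives $\kappa\le2K$.

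Fix a large absolute constant $C_0\ge8$. If $N<C_0Kp$, then (A.7) already implies (A.8). Otherwise apply the theorem with $m=\lceil N/2\rceil$ and $\delta=2e^{-N/(C_0K)}\le2C_0K/N$. On the resulting event, every $Q_i$ satisfies $Q_i\preceq4\,\mathrm{Id}/N$. This follows from (A.1) for $i\le m$ and from (A.2) for $i>m$. Using (A.6) on the event and (A.7) off it,
$$\Delta\le16Kp/N+\delta K\ln(18d),$$
which implies (A.8).

### A.4 Log-concave data

We use three known results, all with absolute constants. Let $\zeta$ be centered, isotropic and log-concave in $\mathbb R^m$, and let $w$ be a real log-concave variable with $\mathbb Ew^2=1$.

- The thin-shell theorem [19] states that $\operatorname{Var}|\zeta|^2\le Cm$.
- There are $\beta>0$ and $\varepsilon_0\in(0,1)$ such that $\Pr(|\zeta|^2\le\varepsilon m)\le\varepsilon^{\beta\sqrt m}$ for $\varepsilon\le\varepsilon_0$ [24].
- We have $\mathbb Ew^4\le C$ and $\Pr(w^2\le\varepsilon)\le C\sqrt\varepsilon$ [25].

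The range of a projector $P$ of rank $r$ contains an $(r-1)$-dimensional subspace of $\mathbb R^d\times\{0\}$. Affine images preserve log-concavity, so $rU_P=|\zeta|^2+w^2$ with $\zeta,w$ as above and $m=r-1$. Thus $\operatorname{Var}(rU_P)\le2\operatorname{Var}|\zeta|^2+2\mathbb Ew^4\le Cr$, which is (V).

Let $\varepsilon_1=\varepsilon_0/2$. For all $u>0$ we have $g(u)\le C(u-1)^2+\ln_+(\varepsilon_1/u)$. Hence
$$-\mathbb E\ln U_P=\mathbb E\,g(U_P)\le\frac Cr+\int_0^{\varepsilon_1}\Pr(U_P\le\varepsilon)\,\frac{d\varepsilon}\varepsilon .$$
For $r=1$, the third result bounds the integral by a constant. For $r\ge2$, the event $U_P\le\varepsilon$ implies $|\zeta|^2\le2\varepsilon m$. The integral is then at most $\varepsilon_0^{\beta\sqrt m}/(\beta\sqrt m)\le C/r$. This proves (L) and part (c).

### A.5 Data with a variance bound only

The second bound in (A.6) uses only (V). The steps with $j>2p$ therefore contribute at most $K/2$ to $\Delta$.

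For the other steps, the decomposition into projectors and convexity give $\operatorname{Var}_y(y^{\mathsf T}Q_iy)\le K/j$. If $u\ge1/b$ with $b\ge1$, then $g(u)\le(1+4\ln b)(u-1)^2$. It thus suffices to bound $R_i$ from below.

For $i\ge2$, (A.2) and $A_{i-1}\succeq A_1$ give $R_i\ge1/b$, where
$$b=1+\operatorname{Tr}A_1^{-1}=2+\frac{\operatorname{Tr}\Sigma+|x_1-\mu|^2}{Nc}.$$
This quantity depends only on $x_1$, and $\mathbb E\ln b\le\ln(2+2\operatorname{Tr}\Sigma/(Nc))$.

For $i=1$, the last coordinate vector is an eigenvector of $Q_1$ with eigenvalue $1/N$. So $R_1\ge1/N$, and this step contributes at most $K(1+4\ln N)/N\le CK$. Summing over $j\le2p$ and using (A.4) proves part (d). ∎

## Appendix B. Sharpness

For Gaussian data with $n=d$, the determinant $\det(NW)$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_d^2$. Since $\mathbb E\ln\chi_j^2=\ln j-1/j+O(j^{-2})$, equation (2) gives
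$$\lim_{c\to0}2\mathcal D=d\ln N-\ln d!+\ln d+O(1).$$
By (4), $2\mathcal D_{\rm rep}\to d+d\ln(N/d)$. Stirling's formula now gives (5).

For (6), work in a basis adapted to $P$. The matrix $W$ does not depend on $L$ and has rank at most $r$, so
$$L^{-r}\det(\mathrm{Id}+\Sigma_0)=\sum_{|I|\le r}L^{-r}\Big(\prod_{\nu\in I}\lambda_\nu\Big)\det W_{II}.$$
As $L\to\infty$, this decreases to the principal minor on the range of $P$. That minor is a constant multiple of $X=\det(v_1,\dots,v_N)^2$, where $v_i=(Pz_i,1)\in\mathbb R^N$. Constant factors do not affect $\Delta$, so monotone convergence gives $\Delta\to\ln\mathbb EX-\mathbb E\ln X$.

For i.i.d. vectors in $\mathbb R^N$, expanding the determinant gives $\mathbb E\det(v_1,\dots,v_N)^2=N!\det\mathbb E\,vv^{\mathsf T}$. Thus $\mathbb EX=N!$. The normalized vectors $\sqrt N\,v_i/|v_i|$ have a second-moment matrix of trace $N$, and hence of determinant at most one. Jensen's inequality for these vectors gives
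$$\mathbb E\ln X\le\ln N!+N\,\mathbb E\ln(|v|^2/N).$$
Together with (A.4), this proves (6). ∎

## Appendix C. Proof of Theorem 2

### C.1 Dependence on the sample size

By (2),
$$2\,\partial_c\mathcal D=\operatorname{Tr}\Theta-\mathbb E\operatorname{Tr}(\Sigma_0+c\,\mathrm{Id})^{-1}. \tag{C.1}$$
This is strictly increasing in $c$ and positive for large $c$. It is negative for small $c$, by Jensen's inequality and $\mathbb E\Sigma_0=\frac nN\Sigma$. So it has a unique zero $c^*$.

Given $N+1$ points, the average of the leave-one-out empirical covariances equals $1-N^{-2}$ times the full empirical covariance. The function $A\mapsto\operatorname{Tr}(A+c\,\mathrm{Id})^{-1}$ is convex and strictly decreasing, and $\Sigma_0\ne0$ with positive probability. Hence (C.1) strictly increases with $N$, and $c^*$ strictly decreases.

### C.2 Dependence on the spectrum

Let $v=\theta/\operatorname{Tr}\Theta$, and define $v'$ likewise for the more hierarchical $\Sigma'$. The vectors $\lambda'$ and $\lambda$ have equal sums, and their difference changes sign once, from positive to negative. The same holds for $v'$ and $v$ when they are listed in decreasing order. So $\lambda'$ majorizes $\lambda$, and $v'$ majorizes $v$.

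In each pair, the unprimed vector is therefore a convex combination of permutations of the primed one, without being a permutation of it. A symmetric convex function is at least as large at the primed vector, and strictly larger if it is strictly convex. In particular $\operatorname{Tr}\Theta'>\operatorname{Tr}\Theta$. The law of $W$ is rotation invariant and does not depend on $\Sigma$, so all the functions below are symmetric.

*(a)* For $W\succ0$,
$$(W+c\Sigma^{-1})^{-1}=W^{-1}-W^{-1}(W^{-1}+\Sigma/c)^{-1}W^{-1}$$
is matrix concave in $\Sigma$. Since $\ln\det$ is increasing and concave, $-\ln\det(W+c\Sigma^{-1})$ is concave in $\Sigma$. This extends to singular $W$ by continuity. Now apply (2).

*(b)* Put $t=c\operatorname{Tr}\Theta$. Multiplying (C.1) by $c$ gives
$$2c\,\partial_c\mathcal D=t-d+\mathbb E\operatorname{Tr}\big[W(W+t\operatorname{diag}v)^{-1}\big].$$
The right side is convex in $v$, so replacing $v$ by $v'$ cannot decrease it. Its unique zero $t^*$ therefore cannot increase. Since $\operatorname{Tr}\Theta$ strictly increases, $c^*=t^*/\operatorname{Tr}\Theta$ strictly decreases.

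*(c)* At fixed $t$, the function $2\mathcal D=t-\mathbb E\ln\det(W+t\operatorname{diag}v)$ is strictly convex in $v$. It is thus strictly larger at $v'$ for every $t$. The minimum over $t$ is attained, which proves (c).

Finally, (3) expresses $\mathcal D_{\rm rep}$ at fixed $t$ as a maximum of symmetric convex functions of $v$. So $\inf_c\mathcal D_{\rm rep}$ cannot decrease either. ∎

## Appendix D. Proof of Theorem 3

### D.1 A lower bound for every learning rule

We use the classical Haar prior on the eigenvectors; see [22] for a recent account. Let $\Sigma$ now denote the randomly rotated covariance. Given $\Sigma$, draw $\mu\sim\mathcal N(0,\lambda_1\mathrm{Id}-\Sigma/N)$. Then $\mu_0\sim\mathcal N(0,\lambda_1\mathrm{Id})$ independently of $(\Sigma,\Sigma_0)$, so the posterior of $\Sigma$ depends only on $S=\frac Nn\Sigma_0$.

Work in an eigenbasis of $S$, with eigenvalues $\ell_1\ge\dots\ge\ell_d$. The posterior density relative to Haar measure is proportional to $\exp(-\frac n2\sum_i\ell_i\Theta_{ii})$. It is invariant under sign changes of the basis vectors, so $\mathbb E[\Theta\mid S]=\operatorname{diag}(a_1,\dots,a_d)$.

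If $\hat\rho$ has finite divergence, it has a covariance $\hat\Sigma\succ0$. Gaussians maximize entropy at fixed covariance, so
$$2\,\mathrm{DKL}\ge\operatorname{Tr}\Theta\hat\Sigma-\ln\det(\Theta\hat\Sigma)-d.$$
Taking the posterior mean and minimizing over $\hat\Sigma$ gives
$$2\mathcal R\ge\mathbb E\sum_i\ln a_i-\ln\det\Theta. \tag{D.1}$$

Under a rotation in the $(i,j)$ plane, the derivatives of $\Theta_{ii}$, $\Theta_{jj}$ and $\Theta_{ij}$ are $2\Theta_{ij}$, $-2\Theta_{ij}$ and $\Theta_{jj}-\Theta_{ii}$. Differentiate the product of $\Theta_{ij}$ and the posterior density, and integrate against Haar measure. The integral vanishes, which gives
$$a_j-a_i=n(\ell_i-\ell_j)\,\mathbb E[\Theta_{ij}^2\mid S]. \tag{D.2}$$

### D.2 The regime $N\le d$

For $i\ge N$ we have $\ell_i=0$. By (D.2), the corresponding $a_i$ are equal and maximal, so they are at least $\operatorname{Tr}\Theta/d$. For the other indices, Jensen's inequality, Hadamard's inequality and eigenvalue interlacing give
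$$\sum_{i\le n}\ln a_i\ge\mathbb E\big[\ln\det(\Theta_{ij})_{i,j\le n}\mid S\big]\ge\sum_{\nu\le n}\ln\theta_\nu .$$
Inserting both bounds in (D.1) gives $\mathcal R\ge H$.

For the upper bound, take $c=d/\operatorname{Tr}\Theta$. Keeping one term of $Z_n(B)$ in (A.3),
$$\mathcal Z\ge\frac{n!}{N^n}\prod_{\nu\ge N}c\theta_\nu\ge e^{-N-2H}.$$
Thus $2\mathcal D\le d+N+2H+\Delta$. By (A.7) and Theorem 1(c), $\Delta\le C\ln(ed)$. This proves part (a).

### D.3 The lower bound for $N\ge2d$

Put $\varepsilon=\sqrt{d/N}$, $M_{ij}=\sqrt{\ell_i\ell_j}\,\Theta_{ij}$ and $\eta=\|M-\mathrm{Id}\|$. The spectrum of $M$ is that of $XX^{\mathsf T}/n$, where $X$ is a standard Gaussian $d\times n$ matrix. With probability at least $1-2e^{-s^2/2}$, all singular values of $X$ lie within $\sqrt d+s$ of $\sqrt n$ [26]. Hence $\mathbb E\eta\le C\varepsilon$ and $\mathbb E\eta^3\le C\varepsilon^3$. Also $(1-\eta)\Sigma\preceq S\preceq(1+\eta)\Sigma$, so $|\ell_i/\lambda_i-1|\le\eta$.

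Let $\Omega=\sum_{i\ne j}M_{ij}^2$, and note that $\Omega\le d\eta^2$. Along the segment from the diagonal part of $M$ to $M$, the function $-\ln\det$ has initial derivative zero. Its second derivative is at least $\Omega/(1+\eta)^2\ge(1-2\eta)\Omega$. By (D.1) and Jensen's inequality,
$$2\mathcal R\ge\mathbb E\Big[\sum_i\ln M_{ii}-\ln\det M\Big]\ge\tfrac12\mathbb E\,\Omega-Cd\varepsilon^3. \tag{D.3}$$

Since $|\ell_ia_i-1|\le\mathbb E[\eta\mid S]$, identity (D.2) gives
$$n\,\mathbb E[M_{ij}^2\mid S]=1+\frac{\ell_i(\ell_ja_j-1)-\ell_j(\ell_ia_i-1)}{\ell_i-\ell_j}\ge1-\mathbb E[\eta\mid S]\,\frac{\ell_i+\ell_j}{|\ell_i-\ell_j|}.$$

Let $L=\min(\omega^{-1/2},\varepsilon^{-1})\ge1$. Call a pair $(i,j)$ separated if $|\ln(\lambda_i/\lambda_j)|\ge L\varepsilon$. At most $3L\omega d^2$ ordered pairs are not separated.

Consider the event that $|\ln(\ell_i/\lambda_i)|\le L\varepsilon/4$ for all $i$. It depends only on $S$ and contains $\{\eta\le L\varepsilon/8\}$, so it has probability at least $1-C/L$. On this event, separated pairs satisfy
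$$\frac{\ell_i+\ell_j}{|\ell_i-\ell_j|}\le\coth\frac{L\varepsilon}4\le\frac5{L\varepsilon}.$$
Hence $n\,\mathbb EM_{ij}^2\ge1-C/L$ for every separated pair. Summing over these pairs gives $n\,\mathbb E\,\Omega\ge d^2(1-3L\omega-C/L)$. Since $d\varepsilon^3=\varepsilon d^2/N$, the lower bound follows from (D.3).

### D.4 The upper bound for $N\ge2d$

Output the Gaussian with mean $\mu_0$ whose covariance is $S$ with its $m$ largest eigenvalues multiplied by $1-\delta$, where $0\le\delta\le\frac12$. Stein's identity for Wishart eigenvalues [27] states that
$$\mathbb E\sum_{i\le m}M_{ii}=m+J,\qquad J=\frac1n\,\mathbb E\sum_{i\le m<j}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}.$$
The risk of this rule does not depend on the mean or the eigenvectors. Therefore
$$2\mathcal R\le\frac dN-\mathbb E\ln\det M+m\,g(1-\delta)-\delta J\le\frac{d(d+5)}{2(N-d)}+d\delta^2-\delta J. \tag{D.4}$$
The last step uses $\mathbb E\ln\det M=\sum_{j=N-d}^n\mathbb E\ln(\chi_j^2/n)$ and $\mathbb E\ln\chi_j^2\ge\ln j-2/j$.

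If $\omega d=1$, take $\delta=0$; the term $\omega^4$ is absorbed by $C/d$.

Otherwise, choose $m$ to bisect the cluster that defines $\omega$. At least $\omega^2d^2/5$ pairs in the cluster then satisfy $i\le m<j$. With probability at least $\frac12$ we have $\eta\le C\varepsilon$. In that case $|\ell_i/\lambda_i-1|\le\eta$ shows that each of these pairs has $(\ell_i+\ell_j)/(\ell_i-\ell_j)\ge1/(C\varepsilon)$. If $\varepsilon$ is bounded below, this holds simply because the ratio is at least one.

All terms of $J$ are positive, so $J\ge\omega^2d\varepsilon/C_1$ for an absolute constant $C_1\ge1$. With $\delta=\omega^2\varepsilon/(2C_1)$, the last two terms of (D.4) sum to at most $-\omega^4d^2/(4C_1^2N)$. This proves part (b). ∎
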